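# Bayesian hybrid likelihood and the limits of control

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hybrid likelihood gives weight $1-a$ to a parametric likelihood and weight $a$ to the empirical likelihood of a control parameter. We study its Bayesian status in smooth models with compact parameter sets. For every $a\in(0,1)$ we construct a Dirichlet process prior, conditioned on the estimating equations, whose posterior large deviations are governed by the hybrid divergence. The estimating function may be unbounded, but its parameter derivatives must be bounded and the prior concentration large enough. Where the Lagrange multiplier is an interior point, the marginal likelihood is asymptotically the hybrid likelihood to the power $1/a$, times a non-random factor. This posterior can be inconsistent, and can undercover even when the model is true.

We then prove a general impossibility result. Suppose the controls use the data through a statistic $T$, given which the parameter remains regularly identifiable. Raise the likelihood to a bounded power $r_n$, and multiply it by any measure depending only on the observed values of $T$. If $\sqrt n\,r_n\to\infty$, equal-tailed credible intervals for the control have coverage tending to zero, on average over a finite-dimensional family of distributions which can be taken arbitrarily close to the model. The order $n^{-1/2}$ is sharp.

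## 1. Introduction and summary

A parametric model is seldom exactly true, and one would like to fit it so that at least a few chosen quantities come out right. For this purpose Hjort, McKeague and Van Keilegom (2018) proposed the hybrid likelihood
$$
\mathrm{HL}_n(\theta)=L_n(\theta)^{1-a}\,\mathrm{EL}_n[\mu(\theta)]^a. \tag{1.1}
$$
Here $L_n$ is the parametric likelihood, $\mathrm{EL}_n$ is the empirical likelihood for a control parameter $\mu$, and $a$ is the balance parameter. Dæhlen and Hjort (2024) studied (1.1) outside the model, under a boundedness condition, and identified the divergence $d_a$ which its maximizer aims to minimize. They also noticed a resemblance to the pinned-down Dirichlet process of Hjort (1986).

That remark raises two questions. Is (1.1), which uses every observation twice, the likelihood of an actual Bayesian model? And can some choice of prior retain the parametric likelihood while giving valid inference for the control? Under the conditions stated below, the answers are yes and no.

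In Sections 2 and 3 we take a Dirichlet process with parameter measure proportional to $f_\theta^{(1-a)/a}$ and condition it to satisfy the estimating equations. We assume smoothness, a compact parameter set, bounded parameter derivatives of the estimating function and a large enough prior concentration. Theorem 1 shows that the posterior has large deviation rate $(d_a-\min d_a)/a$, with no assumption of bounded support. Theorem 2 identifies the marginal likelihood locally with $\mathrm{HL}_n^{1/a}$, under a condition like that of Dæhlen and Hjort. It also shows that the double use of the data is real. If the process is centred at a normal location model and pinned at its mean, 95% credible intervals have limiting coverage 83.4% when that model is true.

Section 4 contains our main result. It concerns every posterior of the form $L_n(\theta)^{r_n}A_n(d\theta)$, where $r_n$ is bounded and $A_n$ is an arbitrary measure computed from the control statistics $T(Y_1),\dots,T(Y_n)$. We require that $\theta$ remains regularly identifiable given $T$. The class includes all species sampling priors centred at the model and conditioned in any way on histogram controls. The factor $A_n$ can force consistency for the control. Nevertheless, the average coverage of equal-tailed credible intervals tends to zero whenever $\sqrt n\,r_n\to\infty$ (Theorem 4). In this class, a parametric model which may be wrong can count for at most about $\sqrt n$ observations if inference for the control is to be valid.

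The closest earlier work is that of Doss (1985), who pinned a Dirichlet process at its median, and Hjort (1986; 2003, Sect. 10.2), who pinned it on a finite partition. They found posteriors equal to the parametric posterior times a function of cell counts. Doss showed that such posteriors may be inconsistent, as did Diaconis and Freedman (1986) for a symmetrized process. The cell count formulas rest on independence between cells, which general estimating equations do not offer.

Other Bayesian treatments of constrained functionals include Schennach (2005), Kessler, Hoff and Dunson (2015) and Bornn, Shephard and Solgi (2019). The kinship of empirical likelihood and the Bayesian bootstrap is classical (Owen, 2001). For unconditioned Dirichlet posteriors, see Ganesh and O'Connell (2000) on large deviations and Ray and van der Vaart (2021) on normal limits. Integral formulas for Dirichlet means go back to Cifarelli and Regazzini (1990), and Belomestny et al. (2023) used one to get sharp bounds for scalar weighted sums.

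It is well known that a given misspecified posterior can have the wrong coverage (Kleijn and van der Vaart, 2012). This motivates cut and semi-modular inference (Plummer, 2015; Carmona and Nicholls, 2020). Theorem 4 differs by placing no regularity conditions on the correction $A_n$, and by locating the threshold for $r_n$. Section 5 gives examples and Section 6 lists limitations. Proofs are in the supplementary material.

## 2. Empirical likelihood and pinned Dirichlet processes

Let $Y_1,\dots,Y_n$ be i.i.d. from $F$ on a Borel set $\mathcal Y\subseteq\mathbb R^d$, and write $Fh=\int h\,dF$. The model $F_\theta$ has strictly positive densities $f_\theta$ with respect to a non-atomic $\sigma$-finite measure $\nu$, and score function $u_\theta$. The parameter set $\Theta\subset\mathbb R^p$ is compact and convex with non-empty interior. Dots denote derivatives in $\theta$.

The control is defined by an estimating function $m$, and we put $M_\theta(y)=m[y,\mu(\theta)]\in\mathbb R^q$. Thus $\mathrm{EL}_n[\mu(\theta)]$ is the maximum of $\prod_i nw_i$ over probability vectors with $\sum_i w_iM_\theta(Y_i)=0$. When this is positive, it equals
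$$
\min_\lambda\ \prod_{i=1}^n\{1+\lambda^TM_\theta(Y_i)\}^{-1}, \tag{2.1}
$$
the minimum being over those $\lambda$ which make all factors positive (Owen, 2001). We use two regularity conditions.

**(A1)** The function $\log f_\theta(y)$ is twice continuously differentiable in $\theta$. Moreover $F\ll\nu$, and $\sup_\theta(|\log f_\theta|+|u_\theta|^2+|\dot u_\theta|^2)$ is $F$-integrable.

**(A2)** The function $M_\theta(y)$ is twice continuously differentiable in $\theta$, with first and second derivatives bounded in $(y,\theta)$. For all $\theta$ and $e\ne0$ we have $F_\theta M_\theta=0$, $F|M_\theta|<\infty$ and $F\{e^TM_\theta\neq0\}>0$.

The derivative bounds hold for all expectation controls $M_\theta=h-\mu(\theta)$ with smooth $\mu$, whether or not $h$ is bounded.

Fix $a\in(0,1)$, a constant $c>0$ and a positive function $\rho$, and define
$$
r=\frac{1-a}{a},\qquad \alpha_\theta(dy)=c\,f_\theta(y)^r\rho(y)\,\nu(dy),\qquad c_\theta=\alpha_\theta(\mathcal Y).
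$$
The usual centring $\alpha_\theta=cF_\theta$ is the case $a=1/2$, $\rho=1$. We need one condition on these measures.

**(A3)** The function $\rho\sup_\theta f_\theta^r(1+|M_\theta|+|u_\theta|)$ is $\nu$-integrable. For some $\eta>0$ we have $\alpha_\theta\{|e^TM_\theta|>\eta\}\ge q+\eta$ for all $\theta$ and all unit vectors $e$.

The first part can always be arranged through $\rho$. By Fatou's lemma and compactness, the second then holds for all large $c$. If the sets $\{e^TM_\theta=0\}$ are $\nu$-null, it only asks that $\min_\theta c_\theta>q$.

Let $G_\beta$ be the gamma process with shape measure $\beta$. Then $G_\beta/G_\beta(\mathcal Y)$ is a Dirichlet process $\mathrm{Dir}(\beta)$, independent of the total mass $G_\beta(\mathcal Y)$. Let $\phi_{n,\theta}$ be the continuous density of $G_\beta M_\theta$ for $\beta=\alpha_\theta+\sum_{i\le n}\delta_{Y_i}$, with the data held fixed. It exists by Lemma 1.

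**Proposition 1.** *Assume (A1)–(A3). As $\varepsilon\to0$, the law $\mathrm{Dir}(\alpha_\theta)$ conditioned on $|PM_\theta|\le\varepsilon$ converges weakly to a law $\mathcal D_\theta$ under which $PM_\theta=0$ almost surely. Let $\theta$ have a positive continuous prior density $\pi_0$, let $P\sim\mathcal D_\theta$ given $\theta$, and model the data as i.i.d. from $P$. For $n>q$ observations without ties, the posterior $\Pi_n$ of $\theta$ has density proportional to $\pi_0(\theta)B_n(\theta)$, where*
$$
B_n(\theta)=L_n(\theta)^r\,\frac{\Gamma(n-q)\,\Gamma(c_\theta-q)}{\Gamma(n-q+c_\theta)}\,\frac{(2\pi n)^{q/2}\phi_{n,\theta}(0)}{\phi_{0,\theta}(0)}. \tag{2.2}
$$

We call $\mathcal D_\theta$ the pinned Dirichlet process. The prior is proper, and depends on neither $n$ nor the data. The marginal density of untied samples is positive, so all versions of the posterior agree $F^n$-almost surely.

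The link with empirical likelihood is visible in the inversion formula
$$
\phi_{n,\theta}(0)=\frac1{(2\pi)^q}\int e^{-\alpha_\theta\log(1-\mathrm it^TM_\theta)}\prod_{i=1}^n\{1-\mathrm it^TM_\theta(Y_i)\}^{-1}\,dt. \tag{2.3}
$$
Empirical likelihood minimizes the product in (2.1) over real multipliers. Bayes' formula integrates the same product over imaginary ones.

## 3. Hybrid likelihood as a marginal likelihood

### 3.1 The hybrid divergence

Up to an additive constant, the hybrid divergence of Dæhlen and Hjort (2024) is
$$
d_a(\theta)=-(1-a)F\log f_\theta+aI(\theta),\qquad I(\theta)=\inf\{\mathrm{KL}(F,F'):F'\ll\nu,\ F'M_\theta=0\}.
$$
Here $\mathrm{KL}(F,F')=F\log(dF/dF')$, and $F'$ ranges over probability measures. The function $d_a$ is finite and continuous, by Lemma 3.

**Theorem 1.** *Assume (A1)–(A3). Almost surely, for every non-empty relatively open $U\subseteq\Theta$,*
$$
\frac1n\log\Pi_n(U)\to-\frac1a\Big\{\inf_Ud_a-\min_\Theta d_a\Big\}.
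$$

**Corollary 1.** *Under (A1)–(A3), let $\theta^*$ be an interior point with $FM_{\theta^*}=0$ and $Fu_{\theta^*}\ne0$. Then the posterior probability of some neighbourhood of $\theta^*$ tends to zero exponentially fast, almost surely.*

*Remark 1.* Under the prior, $\mu(\theta)$ is with certainty the control parameter of the sampling distribution. Yet the posterior abandons every interior point giving the correct control, unless that point also solves the score equations. For a mean control in a model supported on the whole real line, Lemma 3 gives $I\equiv0$. The pinning then has no effect on the posterior limit.

### 3.2 The hybrid likelihood function

We now look more closely at the posterior near an interior point $\theta_0$ of $\Theta$, in two situations.

In the *interior case* there is a $\lambda_0$ with $F\{M_{\theta_0}/(1+\lambda_0^TM_{\theta_0})\}=0$, and $1+\lambda^TM_\theta(y)\ge L>0$ for all $y$ and all $(\theta,\lambda)$ near $(\theta_0,\lambda_0)$. This is the condition of Dæhlen and Hjort, imposed on the whole sample space of the model. The model may be wrong.

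In the *model case* $F=F_{\theta_0}$, and $F_\theta\ne F$ for $\theta\ne\theta_0$. At $\theta_0$ we require that $J=Fuu^T$ is non-singular and that $W=FMM^T$ is finite. We also assume the usual identities $Fu=0$, $F\dot u=-J$ and $FMu^T=-\xi$, where $\xi=F\dot M$. Put $J_\mu=\xi^TW^{-1}\xi$. No support condition is imposed in this case.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) In the interior case there are a closed ball $\mathcal N$ around $\theta_0$ and a positive, continuous, non-random function $D$ such that, almost surely and uniformly on $\mathcal N$,*
$$
B_n(\theta)=n^{-c_\theta}D(\theta)\,\mathrm{HL}_n(\theta)^{1/a}\{1+o(1)\}. \tag{3.1}
$$
*Suppose also that $\theta_0$ is the unique minimizer of $d_a$, with positive definite Hessian $J_a$. Let $\hat\theta_n$ maximize $\mathrm{HL}_n$ over $\mathcal N$. Then the posterior law of $\sqrt n(\theta-\hat\theta_n)$ converges in total variation to $\mathrm N(0,aJ_a^{-1})$, almost surely.*

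*(ii) In the model case, put $J_a=(1-a)J+aJ_\mu$ and*
$$
\Delta_n=n^{-1/2}\sum_{i=1}^n\{(1-a)u_{\theta_0}(Y_i)-a\xi^TW^{-1}M_{\theta_0}(Y_i)\}.
$$
*The total variation distance between the posterior law of $\sqrt n(\theta-\theta_0)$ and $\mathrm N(J_a^{-1}\Delta_n,aJ_a^{-1})$ tends to zero in probability. Moreover $\Delta_n\to_d\mathrm N(0,K_a)$, with $K_a=(1-a)^2J+\{1-(1-a)^2\}J_\mu$.*

*Remark 2.* The matrices in (ii) are those found for the maximum hybrid likelihood estimator by Hjort, McKeague and Van Keilegom (2018). With the usual centring $\alpha_\theta=cF_\theta$, the limiting posterior variance is $(J+J_\mu)^{-1}$. The limiting sampling variance of the posterior centre is
$$
(J+J_\mu)^{-1}(J+3J_\mu)(J+J_\mu)^{-1}.
$$
Since $0\le J_\mu\le J$, the second is between one and two times the first. For the $\mathrm N(\theta,1)$ model with $M_\theta=y-\theta$ and any $c>1$, we have $J=J_\mu=1$. The posterior is then asymptotically $\mathrm N(\bar Y_n,1/(2n))$, and the 95% interval has limiting coverage $2\Phi(1.96/\sqrt2)-1\approx0.834$.

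## 4. The balance parameter

One might hope to remove these defects by changing the Dirichlet weights, by adding hyperpriors, or by letting the control dominate as $n$ grows. We treat these proposals together.

### 4.1 Controlled posteriors

Let $T=T(Y)$ be a Euclidean statistic, and write $T_i=T(Y_i)$. We have in mind that the estimating function depends on $y$ only through $T(y)$. For histogram controls, $T$ is the cell label.

**Definition 1.** A *controlled posterior* with weight $r_n>0$ is a random probability measure
$$
\Pi_n(d\theta)\propto L_n(\theta)^{r_n}A_n(d\theta;T_1,\dots,T_n), \tag{4.1}
$$
where $r_n$ is non-random and $A_n$ is any finite non-zero measure on $\Theta$ depending measurably on $T_1,\dots,T_n$.

When $M_\theta$ is a function of $T$, the posterior of Proposition 1 has this form with $r_n=r$. So has $\pi_0\mathrm{HL}_n$ for any sequence of balance parameters, with $r_n=1-a_n$. The empirical likelihood may be replaced by any power of itself or by any of its relatives.

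The class also contains many other Bayesian posteriors. Suppose that $F_\theta(dy\mid T=z)=f_\theta(y)\nu_z(dy)/f_\theta^T(z)$, for a kernel of non-atomic measures $\nu_z$ and finite positive normalizing constants $f^T_\theta(z)$. This holds for histogram controls.

**Proposition 2.** *Assume this and (A1). Draw $\theta$, probability weights $(w_j)$ and marks $(z_j)$ from any joint distribution. Given these, draw $X_j\sim F_\theta(\cdot\mid T=z_j)$ independently, and model the data as i.i.d. from $P=\sum_jw_j\delta_{X_j}$. On samples without ties, the posterior of $\theta$ has a version of the form (4.1) with $r_n=1$.*

This covers Dirichlet, Pitman–Yor and all other proper species sampling priors with base measure $F_\theta$. They may be conditioned or reweighted in any way according to the law of $T$ under $P$, since that only changes the joint law of $\theta$, the weights and the marks.

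### 4.2 Width and coverage

We need $\theta$ to remain regularly identifiable once $T$ is known.

**(B)** No function $\log f_\theta-\log f_{\theta'}$ with $\theta\ne\theta'$, and no function $e^Tu_\theta$ with $e\ne0$, is $F$-almost surely equal to a function of $T$.

Call $v:\mathcal Y\to\mathbb R^N$ an *identifying perturbation* if $\sum_j|v_j|\le1/2$, $\mathrm E_F(v\mid T)=0$, and the map $H(\theta)=F(v\log f_\theta)$ satisfies
$$
|H(\theta)-H(\theta')|\ge c_0|\theta-\theta'|\quad\text{on }\Theta,\ \text{for some }c_0>0. \tag{4.2}
$$
Under (A1) and (B) such a $v$ exists (Lemma 5), and it may be scaled down as far as we like. Define
$$
dF^s=(1+s^Tv)\,dF,\qquad s\in[-1,1]^N.
$$
These distributions all give $T$ the same law, so they all have the same control parameter. Below, $g:\Theta\to\mathbb R$ is any twice continuously differentiable function, typically a component of $\mu(\theta)$.

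**Theorem 3.** *Assume (A1), and let $v$ be an identifying perturbation. Let $\Pi_n$ be controlled posteriors with bounded weights $r_n$, put $k_n=nr_n$, and fix $g_0\in\mathbb R$. Draw $s$ uniformly from $[-1,1]^N$, then the data from $F^s$, and then $\theta,\theta'$ independently from $\Pi_n$. Under this joint law:*

*(i) $|g(\theta)-g(\theta')|\,1\{g(\theta)\le g_0\le g(\theta')\}=O_{\rm pr}(1/k_n)$.*

*(ii) If $g(\theta)-g_0=O_{\rm pr}(\varepsilon_n)$ for positive numbers $\varepsilon_n$, then $g(\theta)-g(\theta')=O_{\rm pr}(\sqrt{\varepsilon_n/k_n})$.*

With $r_n=1$, part (ii) says that a consistent posterior has width $o_{\rm pr}(n^{-1/2})$. One that contracts at the root-$n$ rate has width $O_{\rm pr}(n^{-3/4})$. The reason is that a posterior's variance determines how far it moves when the likelihood is tilted. A posterior which stays in place as $s$ varies must therefore be very narrow.

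To discuss coverage we let the true control vary too. Let $\varrho_t$, $0\le t\le1$, be probability densities with respect to $F$ which are functions of $T$, with $\varrho_0=1$ and $\sup_y|\varrho_t-\varrho_{t'}|\le C|t-t'|$. Put
$$
dF^{t,s}=\varrho_t\,(1+s^Tv)\,dF.
$$
Let $g_0(t)$ be the true value of the control component under $F^{t,s}$. All we use is that $g_0$ is continuous and that $|g_0(t)-g_0(t')|\ge c_1|t-t'|$ near zero, for some $c_1>0$.

**Theorem 4.** *Assume (A1), let $v$ be an identifying perturbation, and let $\varrho_t$ and $g_0$ be as above. There is a $t_0>0$ with the following property. Let $\Pi_n$ be any controlled posteriors with bounded weights satisfying $\sqrt n\,r_n\to\infty$. For $0<\gamma<1/2$, let $\mathcal C_n$ be the closed interval between the $\gamma$ and $1-\gamma$ posterior quantiles of $g(\theta)$. Then*
$$
\int_0^{t_0}\int_{[-1,1]^N}\Pr\nolimits_{F^{t,s}}\{g_0(t)\in\mathcal C_n\}\,ds\,dt\to0.
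$$
*In particular, the lower limit of the coverage probability is zero for almost every $(t,s)$ in this region.*

*Remark 3.* The order $n^{-1/2}$ is sharp. Let $\Theta$ be a box and $g(\theta)=\theta_1$, with true value $g_0$ in the interior of its range. Let $\hat g_n$ and $\hat\sigma_n$ be computed from the $T_i$, with $\sqrt n(\hat g_n-g_0)/\hat\sigma_n\to_d\mathrm N(0,1)$ and $\hat\sigma_n\to_{\rm pr}\sigma>0$. Take
$$
A_n(d\theta)=\exp\{-n(\theta_1-\hat g_n)^2/(2\hat\sigma_n^2)\}\,d\theta.
$$
The function $\theta_1\mapsto\log\int L_n^{r_n}\,d\theta_2\cdots d\theta_p$ has Lipschitz constant $O_{\rm pr}(nr_n)$. If $\sqrt n\,r_n\to0$, this is $o_{\rm pr}(\sqrt n)$. The posterior of $\theta_1$ then merges in total variation with $\mathrm N(\hat g_n,\hat\sigma_n^2/n)$, and the coverage tends to $1-2\gamma$.

*Remark 4.* The bound in Theorem 3(ii) is attained. Let $Y=(T,U)$ have independent $\mathrm N(\theta,1)$ components under the model, with $\Theta=[-1,1]$, $g(\theta)=\theta$, $F=F_0$ and $v=\mathrm{sign}(U)/2$. Take $r_n=1$ and $A_n(d\theta)=\exp\{-n(\theta-\bar T)^2/(2\varepsilon_n)\}d\theta$, where $n^{-1/2}\le\varepsilon_n\to0$. Apart from truncation, the posterior is normal with
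$$
\text{mean }\ \bar T+\frac{\varepsilon_n(\bar U-\bar T)}{1+2\varepsilon_n},\qquad\text{variance }\ \frac{\varepsilon_n}{n(1+2\varepsilon_n)}.
$$
Its error is $O_{\rm pr}(\varepsilon_n)$, and its width is of exact order $\sqrt{\varepsilon_n/n}$.

## 5. Examples: histogram and quantile controls

Let the model have Lebesgue densities on an open interval, and suppose (A1) holds. Assume that the model is identifiable, that its scores have non-singular covariance matrices, and that $\log f_\theta(y)$ and $u_\theta(y)$ are real analytic in $y$. Normal, Weibull and log-normal models are examples.

Then (B) holds as soon as $T$ is constant on some set of positive $F$-probability. Indeed, an analytic function which is constant on a set of positive Lebesgue measure is constant everywhere. For $\log f_\theta-\log f_{\theta'}$ this forces $\theta=\theta'$, and for $e^Tu_\theta$ it forces $e=0$.

For histogram controls with cells $C_1,\dots,C_k$, take $F=F_{\theta^*}$ with $\theta^*$ interior, and $g(\theta)=F_\theta(C_1)$. Suppose the cell probabilities are twice continuously differentiable, and choose a short vector $e$ with $e^T\nabla g(\theta^*)\ne0$. Put $\varrho_t=F_{\theta^*+te}(C_j)/F_{\theta^*}(C_j)$ on $C_j$. Every $F^{t,s}$ then has exactly the cell probabilities of a member of the model, and only the shape within the cells is slightly wrong. Still, Theorem 4 gives vanishing average coverage of $F^{t,s}(C_1)$ for every prior in Proposition 2.

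For quantile controls, let $T$ be $Y$ clipped to a compact interval whose interior contains the relevant model quantiles for all $\theta\in\Theta$. The indicators $1\{Y\le\mu_j(\theta)\}$ are functions of $T$, and (B) holds if $F$ has mass outside the interval. Section 4 makes no smoothness assumption on $m$. It therefore applies to the cell count posteriors of Doss and Hjort, with interval cells and compact parameter sets.

## 6. Concluding remarks

The hybrid divergence has an operational meaning: it determines the exponential rate at which a pinned Dirichlet posterior discards parameter values. The balance parameter enters through the power of the model density in the base measure, and the usual centring corresponds to $a=1/2$.

Several restrictions remain. Sections 2 and 3 require smooth estimating functions and the concentration bound in (A3). Outside the two cases of Theorem 2 we have the large deviation rate, but not the local shape of the posterior. Condition (B) fails when $T=Y$, so Section 4 does not cover an unclipped mean control for scalar data. Theorem 4 concerns averages over sampling distributions, and coverage can be correct at exceptional ones.

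Finally, (4.1) requires the correction to use the data only through $T$. Cut posteriors escape the theorem because their normalizing factor involves the full likelihood, and sandwich adjustments escape it for a similar reason. Under our conditions, valid coverage requires either leaving the class (4.1) in some such way or giving the parametric likelihood a weight of order at most $n^{-1/2}$.

---

# Supplementary material

The letter $C$ denotes finite constants which may change from line to line. By the uniform law we mean the almost sure uniform law of large numbers for functions which are continuous in a parameter on a compact set and have an integrable envelope (van der Vaart, 1998, Example 19.8).

## S1. The pinned Dirichlet process

Let $\mathcal K_\theta$ be the closed convex hull of the support of $M_\theta(Y)$ under $F_\theta$. This vector has mean zero and is not confined to a hyperplane, so $0$ is interior to $\mathcal K_\theta$. Define
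$$
\Lambda_\theta=\{\lambda:1+\lambda^TM_\theta\ge0\ \ \nu\text{-a.e.}\},\qquad
\kappa_\theta(x)=\max_{\lambda\in\Lambda_\theta}\lambda^Tx=\inf\{b>0:-x\in b\mathcal K_\theta\}.
$$
The last equality holds because $-\Lambda_\theta$ is the polar set of $\mathcal K_\theta$.

The set $\mathcal L=\{(\theta,\lambda):\lambda\in\Lambda_\theta\}$ is closed. It is also bounded. Otherwise a limit would give $e^TM_\theta\ge0$ almost everywhere for some $\theta$ and unit vector $e$, and hence $e^TM_\theta=0$ almost everywhere, contrary to (A2). Using a countable dense subset of $\mathcal L$, we delete a null set from $\mathcal Y$ so that $1+\lambda^TM_\theta(y)\ge0$ for all $y$ and all $(\theta,\lambda)\in\mathcal L$. We drop the subscript $\theta$ when it is fixed.

**Lemma 1.** *Let $\beta=\alpha_\theta+\sum_{i\le n}\delta_{y_i}$, with $n\ge0$.*

*(a) The vector $G_\beta M$ has a bounded continuous density $\phi_\beta$. Under $\mathrm{Dir}(\beta)$, the vector $PM$ has a continuous density $p_\beta$ on $\{|x|<\eta/2\}$, bounded uniformly in $y_1,\dots,y_n$, and*
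$$
p_\beta(0)=\phi_\beta(0)\,\Gamma(c_\theta+n)/\Gamma(c_\theta+n-q).
$$

*(b) Suppose $\inf_y(1+\lambda^TM)>0$, and put $Z=M/(1+\lambda^TM)$. Then $G_\beta Z$ has a continuous density $\tilde\phi_\beta$, bounded by a constant free of $n,\theta,\lambda$ and the $y_i$, and*
$$
\phi_\beta(0)=\exp\{-\beta\log(1+\lambda^TM)\}\,\tilde\phi_\beta(0). \tag{S1.1}
$$

*Proof.* For $\lambda$ as in (b), the Laplace functional of the gamma process gives
$$
\mathrm E\exp\{(\mathrm it-\lambda)^TG_\beta M\}=\exp\{-\beta\log(1+\lambda^TM-\mathrm it^TM)\}. \tag{S1.2}
$$
Use this with $\lambda=0$ and with $M-x$ in place of $M$, where $|x|\le\eta/2$. By (A3), the characteristic function of $G_\beta(M-x)$ is bounded in modulus by the integrable function $(1+\eta^2|t|^2/4)^{-(q+\eta)/2}$. Thus $G_\beta(M-x)$ has a uniformly bounded density $\phi_\beta(z;x)$, continuous in $(z,x)$.

Write $G_\beta=\tau P$, where $\tau$ is gamma distributed with shape $c_\theta+n>q$ and independent of $P$. Let $\varphi_\varepsilon$ be the $\mathrm N(0,\varepsilon^2I_q)$ density. Let $\chi$ be continuous with compact support in $\{|x|<\eta/2\}$. A change of variables gives
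$$
\int\chi(x)\,\mathrm E\varphi_\varepsilon\{\tau(PM-x)\}\,dx=\mathrm E\Big[\tau^{-q}\int\chi(PM-z/\tau)\varphi_\varepsilon(z)\,dz\Big].
$$
Letting $\varepsilon\to0$ yields $\int\chi(x)\phi_\beta(0;x)\,dx=\mathrm E\tau^{-q}\,\mathrm E\chi(PM)$. This proves (a).

By (A3), there is a $K$ with $\alpha_\theta\{|M_\theta|>K\}\le\eta/2$ for all $\theta$. As $\mathcal L$ is bounded, it follows that $\alpha_\theta\{|e^TZ|>\eta'\}\ge q+\eta/2$ for a fixed $\eta'>0$ and all unit $e$. Fourier inversion now gives the bound on $\tilde\phi_\beta$. The right side of (S1.2) equals $\exp\{-\beta\log(1+\lambda^TM)\}$ times the characteristic function of $G_\beta Z$. Hence $e^{-\lambda^Tz}\phi_\beta(z)$ equals that constant times $\tilde\phi_\beta(z)$. Take $z=0$. ∎

**Lemma 2.** *For each $\theta$ and $\varepsilon>0$ there is a $C$ such that, for all $x\in\mathbb R^q$,*
$$
\phi_{0,\theta}(-x)\ge\exp\{-\kappa_\theta(x)-\varepsilon|x|-C\}.
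$$

*Proof.* For points $z=(z_1,\dots,z_l)$ whose convex hull has $0$ in its interior, put
$$
\kappa_z(x)=\min\Big\{\sum_j\tau_j:\tau_j\ge0,\ \sum_j\tau_jz_j=-x\Big\}.
$$
Take increasing finite subsets of the support of $M$ with dense union. Along them $\kappa_z$ decreases to $\kappa$, and by Dini's theorem it does so uniformly on the unit sphere. If the hull contains a ball of radius $b$ around $0$, and each point is moved by at most $\delta<b$, the new hull contains $1-\delta/b$ times the old one. We can therefore choose disjoint closed balls $O_1,\dots,O_l$, centred in the support, such that
$$
\kappa_z(x)\le\kappa(x)+\tfrac12\varepsilon|x|\quad\text{for all }x,\ \text{whenever }z_j\in O_j\text{ for all }j.
$$

Let $\tau_j$ be the mass which $G_{\alpha_\theta}$ gives to $M^{-1}(O_j)$. Then $G_{\alpha_\theta}M=\sum_j\tau_jz_j+R$. Here $z_j\in O_j$ is the normalized mean of $M$ on that set, and $R$ is the contribution from the rest of $\mathcal Y$. The $\tau_j$ are independent gamma variables with positive shapes, and are independent of $(z,R)$.

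Choose $K$ with $\Pr(|R|\le K)\ge1/2$, and condition on $(z,R)$ with $|R|\le K$. Apply the last display at $x+R+2\sum_jz_j$ and add $2$ to each coefficient. This gives a vector $\tau^*$ with
$$
\tau_j^*\ge2,\qquad\sum_j\tau_j^*z_j=-x-R,\qquad\sum_j\tau_j^*\le\kappa(x)+\tfrac12\varepsilon|x|+C.
$$
On the unit ball around $\tau^*$ we have $1\le\tau_j\le C(1+|x|)$. There the joint density of the $\tau_j$ is at least
$$
C^{-1}\prod_j\tau_j^{-1}e^{-\tau_j}\ge\exp\{-\kappa(x)-\varepsilon|x|-C\}.
$$

View $z$ as a $q\times l$ matrix of rank $q$. The conditional density of $G_{\alpha_\theta}M$ at $-x$ is $\det(zz^T)^{-1/2}$ times the integral of the joint density over the affine space $\{\tau:z\tau=-x-R\}$. This space passes through $\tau^*$, and $\det(zz^T)\le C$. Averaging over $(z,R)$ proves the bound for almost every $x$, and continuity extends it to all $x$. ∎

*Proof of Proposition 1.* Under the conditioned prior, the law of $(Y_1,\dots,Y_n)$ has density
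$$
\frac{\Pr_{\mathrm{Dir}(\beta)}(|PM|\le\varepsilon)}{\Pr_{\mathrm{Dir}(\alpha_\theta)}(|PM|\le\varepsilon)},\qquad\beta=\alpha_\theta+\sum_{i=1}^n\delta_{y_i},
$$
with respect to its law under $\mathrm{Dir}(\alpha_\theta)$. Lemmas 1 and 2 give $p_{\alpha_\theta}(0)>0$, and show that this density converges boundedly to $p_\beta(0)/p_{\alpha_\theta}(0)$.

The sample laws thus converge in total variation to a consistent exchangeable family. Let $\mathcal D_\theta$ be its de Finetti measure. Convergence in law of exchangeable sequences is equivalent to convergence in law of their directing measures (Aldous, 1985, Sect. 7). This gives the weak convergence.

Put $M^K=M1\{|M|\le K\}$. The density bound for $n=1$ gives $\mathrm E\,P|M-M^K|\le\delta_K$, both for small $\varepsilon$ and in the limit, where $\delta_K\to0$. All moments of the bounded vector $PM^K$ converge as $\varepsilon\to0$, so it converges in law. Under $\mathcal D_\theta$ we therefore have $\mathrm E|PM^K|\le\delta_K$ and $\mathrm E|PM|\le2\delta_K$. Hence $PM=0$ almost surely.

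On samples without ties, the law under $\mathrm{Dir}(\alpha_\theta)$ has $\nu^n$-density
$$
\frac{\Gamma(c_\theta)}{\Gamma(c_\theta+n)}\prod_{i=1}^ncf_\theta(y_i)^r\rho(y_i)
$$
(Antoniak, 1974). Multiplying by $p_\beta(0)/p_{\alpha_\theta}(0)$ gives (2.2), up to a factor free of $\theta$. Finally, with independent standard exponential variables $E_i$ and the data held fixed,
$$
\phi_{n,\theta}(0)=\mathrm E\,\phi_{0,\theta}\Big\{-\sum_{i=1}^nE_iM_\theta(Y_i)\Big\}, \tag{S1.3}
$$
which is positive by Lemma 2. ∎

By (A3), $c_\theta$ is Lipschitz. By (2.3), dominated convergence and Lemma 2, the function $D_0(\theta)=\Gamma(c_\theta-q)/\phi_{0,\theta}(0)$ is positive and continuous. Stirling's formula now gives, uniformly in $\theta$,
$$
B_n(\theta)=\{1+o(1)\}\,n^{-c_\theta}D_0(\theta)\,L_n(\theta)^r\,(2\pi n)^{q/2}\phi_{n,\theta}(0). \tag{S1.4}
$$

## S2. Proving Theorem 1

We begin with a duality of a familiar type; compare Honda and Takemura (2010). Let $\mathcal W$ be the set of positive measurable functions on $\mathcal Y$ which are bounded away from zero and infinity.

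**Lemma 3.** *The function $I$ is finite and continuous, and*
$$
I(\theta)=\sup_{\lambda\in\Lambda_\theta}F\log(1+\lambda^TM_\theta)=\inf_{w\in\mathcal W}\big[F(w-1-\log w)+\kappa_\theta\{F(wM_\theta)\}\big]. \tag{S2.1}
$$

*Proof.* The real function $F(w-1-\log w+w\lambda^TM)$ is convex in $w$ on the convex set $\mathcal W$. It is affine and continuous in $\lambda$ on the compact convex set $\Lambda$. Under these conditions the infimum over $w$ and the supremum over $\lambda$ may be interchanged (Fan, 1953).

Taking the supremum first gives the last expression in (S2.1). For $b\ge0$, the minimum of $wb-1-\log w$ over $w\in[1/K,K]$ is at most $b-1$, and it decreases to $\log b$ as $K\to\infty$. By monotone convergence, taking the infimum first gives the middle expression. Call the common value $I^*$. It is finite because $F|M|<\infty$.

If $F'\ll\nu$ and $F'M=0$, Jensen's inequality gives, for $\lambda\in\Lambda$,
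$$
F\log(1+\lambda^TM)\le\mathrm{KL}(F,F')+\log F'(1+\lambda^TM)=\mathrm{KL}(F,F').
$$
So $I^*\le I$.

Conversely, take $w\in\mathcal W$ and $b>\kappa\{F(wM)\}$. The point $-F(wM)/b$ is interior to $\mathcal K$. The means of $M$ under probability measures dominated by $\nu$ form a convex dense subset of $\mathcal K$, which contains the interior. The point therefore equals $F''M$ for some $F''\ll\nu$. Then $F'=(wF+bF'')/(Fw+b)$ satisfies $F'M=0$, and
$$
\mathrm{KL}(F,F')\le-F\log w+\log(Fw+b)\le F(w-1-\log w)+b.
$$
So $I\le I^*$.

For continuity, put $\omega=\sup_y|M_\theta-M_{\theta'}|\le C|\theta-\theta'|$. If $\lambda\in\Lambda_\theta$, then $\lambda'=\lambda/(1+|\lambda|\omega)$ satisfies
$$
1+\lambda'^TM_{\theta'}\ge(1+\lambda^TM_\theta)/(1+|\lambda|\omega).
$$
Hence $\lambda'\in\Lambda_{\theta'}$ and $I(\theta')\ge I(\theta)-C|\theta-\theta'|$. The roles of $\theta$ and $\theta'$ are symmetric. ∎

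*Proof of Theorem 1.* We first bound $\phi_{n,\theta}(0)$ from above. Fix $\varepsilon\in(0,1)$. For $(\theta,\lambda)\in\mathcal L$,
$$
1+(1-\varepsilon)\lambda^TM_\theta\ge\max\{\varepsilon,\ (1-\varepsilon)(1+\lambda^TM_\theta)\}.
$$
Lemma 1(b), applied at $(1-\varepsilon)\lambda$, gives
$$
\phi_{n,\theta}(0)\le C\varepsilon^{-c_\theta}\prod_{i=1}^n\{1+(1-\varepsilon)\lambda^TM_\theta(Y_i)\}^{-1}.
$$
Take logarithms, apply the uniform law on $\mathcal L$, optimize over $\lambda$ using (S2.1), and let $\varepsilon\to0$. Almost surely,
$$
\limsup_n\ \sup_\theta\{n^{-1}\log\phi_{n,\theta}(0)+I(\theta)\}\le0. \tag{S2.2}
$$

For the lower bound, fix $\theta$, $\varepsilon>0$ and $w\in\mathcal W$. Put $w_i=w(Y_i)$, $M_i=M_\theta(Y_i)$ and $\Psi(x)=\kappa(x)+\varepsilon|x|$. By (S1.3) and Lemma 2,
$$
\phi_{n,\theta}(0)\ge e^{-C}\,\mathrm E\exp\Big\{-\Psi\Big(\sum_iE_iM_i\Big)\Big\}.
$$
The law of $w_iE_i$ has Kullback–Leibler divergence $w_i-1-\log w_i$ relative to that of $E_i$. A change of measure and Jensen's inequality therefore give
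$$
\log\phi_{n,\theta}(0)\ge-C-\sum_i(w_i-1-\log w_i)-\mathrm E\,\Psi\Big(\sum_iw_iE_iM_i\Big).
$$
The function $\Psi$ is Lipschitz and positively homogeneous. Moreover,
$$
\mathrm E\Big|\sum_iw_i(E_i-1)M_i\Big|\le\Big(\sum_iw_i^2|M_i|^2\Big)^{1/2}=o(n)
$$
almost surely, since $\max_i|M_i|=o(n)$ and $\sum_i|M_i|=O(n)$. Divide by $n$ and use the law of large numbers. Then let $\varepsilon\to0$, and take a minimizing sequence of $w$ in (S2.1). For each $\theta$, almost surely,
$$
\liminf_n\ n^{-1}\log\phi_{n,\theta}(0)\ge-I(\theta). \tag{S2.3}
$$
By Fubini's theorem, (S2.3) holds almost surely for almost every $\theta$.

The uniform law also gives $n^{-1}\log L_n(\theta)\to F\log f_\theta$ uniformly. Hence (S1.4) and (S2.2) yield
$$
\limsup_n\ n^{-1}\log\int_U\pi_0B_n\,d\theta\le-a^{-1}\inf_Ud_a.
$$
The set $\{\theta\in U:d_a(\theta)<\inf_Ud_a+\varepsilon\}$ has positive Lebesgue measure. By (S2.3), $B_n(\theta)\exp\{n(\inf_Ud_a+\varepsilon)/a\}\to\infty$ almost everywhere on it. Fatou's lemma gives the matching lower bound. Dividing by the integral over $\Theta$ completes the proof. ∎

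*Proof of Corollary 1.* Put $h=M_{\theta^*}/(1+|M_{\theta^*}|)$. By (A2), the matrix $F(M_\theta h^T)$ is invertible near $\theta^*$. Let $b=\{F(M_\theta h^T)\}^{-1}FM_\theta=O(|\theta-\theta^*|)$ and $w=1-b^Th$. Near $\theta^*$ we have $w\in\mathcal W$ and $F(wM_\theta)=0$, so (S2.1) gives $0\le I(\theta)\le C|\theta-\theta^*|^2$.

Thus $d_a$ has the non-zero gradient $-(1-a)Fu_{\theta^*}$ at $\theta^*$, and $d_a(\theta^*)>\min d_a$. Now use continuity of $d_a$ and Theorem 1. ∎

## S3. Proving Theorem 2

We need a uniform local limit theorem.

**Lemma 4.** *Let $Z_\omega(y)\in\mathbb R^q$ be continuous in $\omega$ on a compact subset of a Euclidean space. Suppose $F\sup_\omega|Z_\omega|^2<\infty$ and that every $S_\omega=FZ_\omega Z_\omega^T$ is non-singular. Let $X_\omega$ be independent of the data and the $E_i$, with $\sup_\omega\mathrm E|X_\omega|<\infty$. Put $V_{n,\omega}=n^{-1/2}\sum_iZ_\omega(Y_i)$. Almost surely, for large $n$, the conditional law of $X_\omega+\sum_iE_iZ_\omega(Y_i)$ given the data has a continuous density $\tilde\phi_{n,\omega}$, and*
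$$
\sup_\omega\Big|(2\pi n)^{q/2}\tilde\phi_{n,\omega}(0)-(\det S_\omega)^{-1/2}\exp\big(-\tfrac12V_{n,\omega}^TS_\omega^{-1}V_{n,\omega}\big)\Big|\to0.
$$

*Proof.* Write $Z_i=Z_\omega(Y_i)$. The vector $n^{-1/2}\{X_\omega+\sum_i(E_i-1)Z_i\}$ has conditional characteristic function
$$
\mathrm Ee^{\mathrm it^TX_\omega/\sqrt n}\prod_{i=1}^n\frac{e^{-\mathrm it^TZ_i/\sqrt n}}{1-\mathrm it^TZ_i/\sqrt n}.
$$
Almost surely, $\max_i\sup_\omega|Z_i|=o(\sqrt n)$ and $n^{-1}\sum_iZ_iZ_i^T\to S_\omega$ uniformly. For each $t$, the characteristic function therefore converges to $\exp(-t^TS_\omega t/2)$, uniformly in $\omega$.

Apply the uniform law to $\min(|e^TZ_\omega|,1)$. It gives a $\delta>0$ such that eventually, for all $\omega$ and all unit $e$, at least $\delta n$ of the $|e^TZ_i|$ exceed $\delta$. Fix $n_0>q/\delta$. For large $n$ the modulus of the characteristic function is at most
$$
(1+\delta^2|t|^2/n)^{-\delta n/2}\le(1+\delta^2|t|^2/n_0)^{-\delta n_0/2},
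$$
which is integrable. By Fourier inversion the densities converge, uniformly in $\omega$ and in their argument. Evaluate them at $-V_{n,\omega}$. ∎

*Proof of Theorem 2(i).* If $1+\lambda'^TM\ge0$ for all $\lambda'$ within $\delta$ of $\lambda$, then $\delta|M|\le1+\lambda^TM$. Hence $Z_{\theta,\lambda}=M_\theta/(1+\lambda^TM_\theta)$ is bounded on a compact neighbourhood of $(\theta_0,\lambda_0)$. So are all first and second derivatives of $\log(1+\lambda^TM_\theta)$.

Put $R(\theta,\lambda)=F\log(1+\lambda^TM_\theta)$, and let $R_n$ be its empirical version. By the uniform law, $R_n\to R$ in $C^2$ on this neighbourhood. The Hessian of $R$ in $\lambda$ is $-S_{\theta,\lambda}=-FZ_{\theta,\lambda}Z_{\theta,\lambda}^T$, which is negative definite by (A2).

For $\theta$ in a small ball $\mathcal N$, the function $R(\theta,\cdot)$ thus has a critical point $\lambda(\theta)$ near $\lambda_0$. Eventually $R_n(\theta,\cdot)$ has a critical point $\lambda_n(\theta)$, converging uniformly to $\lambda(\theta)$. By concavity both are global maximizers, so
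$$
I(\theta)=R\{\theta,\lambda(\theta)\},\qquad\log\mathrm{EL}_n[\mu(\theta)]=-nR_n\{\theta,\lambda_n(\theta)\}.
$$
The profile of $R$ has gradient $R_\theta$ and Hessian $R_{\theta\theta}-R_{\theta\lambda}R_{\lambda\lambda}^{-1}R_{\lambda\theta}$, and likewise for $R_n$. Consequently $n^{-1}\log\mathrm{HL}_n\to-d_a$ in $C^2(\mathcal N)$.

Apply (S1.1) at $\lambda_n(\theta)$. Then apply Lemma 4 with $\omega=(\theta,\lambda)$ and $X_\omega=G_{\alpha_\theta}Z_{\theta,\lambda}$. Since $V_{n,\omega}=0$ at $\lambda=\lambda_n(\theta)$, formula (S1.4) becomes (3.1), with
$$
D(\theta)=D_0(\theta)\exp[-\alpha_\theta\log\{1+\lambda(\theta)^TM_\theta\}]\,(\det S_{\theta,\lambda(\theta)})^{-1/2}.
$$

Under the additional assumptions, $\hat\theta_n\to\theta_0$. By Theorem 1 we may restrict the posterior to a ball around $\theta_0$ on which $d_a$ is uniformly convex. Put $\theta=\hat\theta_n+h/\sqrt n$. Taylor's theorem shows that $\{\mathrm{HL}_n(\theta)/\mathrm{HL}_n(\hat\theta_n)\}^{1/a}$ converges to $\exp\{-h^TJ_ah/(2a)\}$, and is eventually at most $e^{-\delta|h|^2}$ on that ball for some $\delta>0$.

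Also $|c_\theta-c_{\hat\theta_n}|\log n\le C|h|n^{-1/2}\log n$. The remaining factors of the posterior density, divided by their values at $\hat\theta_n$, therefore tend to one and are bounded by $Ce^{|h|}$. Dominated convergence finishes the proof. ∎

*Proof of Theorem 2(ii).* Here $I(\theta_0)=0$, so $\theta_0$ uniquely minimizes $d_a$. By Theorem 1 we may restrict the posterior to a small ball around $\theta_0$.

Apply Lemma 4 with $Z_\theta=M_\theta$ and $X_\theta=G_{\alpha_\theta}M_\theta$. It shows that $(2\pi n)^{q/2}\phi_{n,\theta}(0)$ is eventually bounded, uniformly in $\theta$. Put
$$
V_n=n^{-1/2}\sum_iM_{\theta_0}(Y_i),\qquad U_n=n^{-1/2}\sum_iu_{\theta_0}(Y_i).
$$
At $\theta=\theta_0+h/\sqrt n$ we have $V_{n,\theta}=V_n+\xi h+o(1)$, and hence
$$
(2\pi n)^{q/2}\phi_{n,\theta}(0)=(\det W)^{-1/2}\exp\{-\tfrac12(V_n+\xi h)^TW^{-1}(V_n+\xi h)\}+o(1).
$$
Further, $\log\{L_n(\theta)/L_n(\theta_0)\}=h^TU_n-h^TJh/2+o(1)$. On the small ball this is eventually at most $h^TU_n-\delta|h|^2$.

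The vectors $U_n$ and $V_n$ are tight. On events where they are bounded, insert these expansions in (S1.4) and use dominated convergence as in part (i). The resulting Gaussian kernel has precision $rJ+J_\mu=J_a/a$ and linear coefficient $rU_n-\xi^TW^{-1}V_n=\Delta_n/a$. This gives the normal approximation. The limit law of $\Delta_n$ follows from the central limit theorem and $FMu^T=-\xi$. ∎

## S4. Proving Theorems 3 and 4

We first settle the two preliminary claims of Section 4.

*Proof of Proposition 2.* Generate the sample by drawing labels from the weights and reporting the corresponding atoms. As the $\nu_z$ are non-atomic, the observations are distinct exactly when the labels are, almost surely.

Let $R_n(d\theta\mid T_1,\dots,T_n)$ be the conditional law of $\theta$ given distinct labels and the $T_i$. Given all of these and $\theta$, the $Y_i$ are independent, with densities $f_\theta/f_\theta^T(T_i)$ relative to $\nu_{T_i}$. Bayes' formula gives (4.1) with
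$$
A_n(d\theta)=\prod_{i=1}^nf_\theta^T(T_i)^{-1}\,R_n(d\theta\mid T_1,\dots,T_n).
$$
This measure is finite, since $\inf_\theta f_\theta^T(z)\ge\int\inf_\theta f_\theta\,d\nu_z>0$. ∎

**Lemma 5.** *Under (A1) and (B), an identifying perturbation exists.*

*Proof.* Let $h$ be integrable and not almost surely a function of $T$. Put $\sigma=\mathrm{sign}\{h-\mathrm E(h\mid T)\}$ and $v=\sigma-\mathrm E(\sigma\mid T)$. Then $v$ is bounded, $\mathrm E(v\mid T)=0$, and $F(vh)=\mathrm E|h-\mathrm E(h\mid T)|>0$.

Apply this to $h=e^Tu_\theta$ for all $\theta$ and all unit $e$. By continuity and compactness, finitely many such functions, used as components of $v$, make $|\dot H(\theta)e|$ bounded away from zero. Taylor's theorem then gives (4.2) for $|\theta-\theta'|<\delta$, with some $\delta>0$.

Next apply the construction to $h=\log f_\theta-\log f_{\theta'}$ on the compact set $|\theta-\theta'|\ge\delta$. Finitely many further components give (4.2) there. Finally, rescale $v$. ∎

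The next lemma is the key step. It uses the covariance formula for derivatives of posterior means (see Efron, 2015). The idea of averaging over a linear perturbation to control fluctuations is familiar from statistical mechanics (Ghirlanda and Guerra, 1998). We write $\mathrm{ave}_s$ for the average over $[-1,1]^N$, and $Q^2=Q\otimes Q$. Primes denote evaluation at $\theta'$.

**Lemma 6.** *Let $g:\Theta\to\mathbb R$ and $H:\Theta\to\mathbb R^N$ have $C^2$ norms at most $C_0$, and suppose $|H-H'|\ge|\theta-\theta'|/C_0$. Let $A$ be any finite non-zero measure on $\Theta$, let $k>0$, and let $Q_s$ be the probability measure proportional to $e^{ks^TH}A$. There is a $C$, depending only on $C_0$, $N$ and $p$, such that for all bounded measurable $\sigma:\Theta\to\mathbb R$ and all $b>0$,*
$$
\mathrm{ave}_s\,Q_s^2[(\sigma-\sigma')(g-g')]\le C\|\sigma\|_\infty/k, \tag{S4.1}
$$
$$
\mathrm{ave}_s\,\log Q_s^2\exp\{b\sqrt k\,|\theta-\theta'|\}\le\log2+Cb^2. \tag{S4.2}
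$$

*Proof.* We may assume $\|\sigma\|_\infty\le1$. The lower Lipschitz bound gives $\dot H^T\dot H\ge C_0^{-2}I_p$. Hence $\zeta=\dot H(\dot H^T\dot H)^{-1}\nabla g$ is bounded and Lipschitz, and $\zeta^T\dot H=\nabla g^T$. By Taylor's theorem on the convex set $\Theta$,
$$
|\zeta^T(H-H')-(g-g')|\le C|\theta-\theta'|^2.
$$
It follows that, for a constant $C_1$,
$$
\begin{aligned}
(\sigma\zeta-\sigma'\zeta')^T(H-H')&=(\sigma-\sigma')\zeta^T(H-H')+\sigma'(\zeta-\zeta')^T(H-H')\\
&\ge(\sigma-\sigma')(g-g')-C_1|H-H'|^2.
\end{aligned}
$$
The bounded vector field $\chi=\sigma\zeta+C_1H$ thus satisfies $(\sigma-\sigma')(g-g')\le(\chi-\chi')^T(H-H')$ for all $\theta,\theta'$. Now
$$
\frac{\partial}{\partial s_j}Q_s\chi_j=k\,\mathrm{Cov}_{Q_s}(\chi_j,H_j)=\frac k2\,Q_s^2[(\chi_j-\chi_j')(H_j-H_j')].
$$
The average of the left side over $s_j\in[-1,1]$ is at most $\sup|\chi_j|$. Summing over $j$ proves (S4.1).

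For (S4.2), put $\Psi(s)=\log\int e^{ks^TH}dA$ for $s\in\mathbb R^N$, so that $|\partial_j\Psi|\le kC_0$. With $e_j$ the $j$th unit vector and $h>0$,
$$
\begin{aligned}
\log Q_s^2e^{kh(H_j-H_j')}&=\Psi(s+he_j)+\Psi(s-he_j)-2\Psi(s)\\
&=\int_{-h}^h(h-|x|)\,\partial_j^2\Psi(s+xe_j)\,dx.
\end{aligned}
$$
Averaging first over $s_j$ bounds the average of this expression by $kC_0h^2$. By symmetry in $(\theta,\theta')$, replacing $H_j-H_j'$ by its absolute value adds at most $\log2$.

Finally use $|\theta-\theta'|\le C_0\sum_j|H_j-H_j'|$ and Hölder's inequality with $N$ equal exponents, taking $h=NC_0b/\sqrt k$. ∎

*Proof of Theorem 3.* The plan is to replace the log-likelihood by its conditional expectation given the $T_i$, which produces the family of Lemma 6, and then to show that the replacement is harmless.

*Step 1: the conditional family.* The $T_i$ are independent of $s$, and $F^s(dy\mid T)=(1+s^Tv)F(dy\mid T)$. Therefore
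$$
\bar\ell_{n,s}(\theta):=\sum_{i=1}^n\mathrm E_{F^s}(\log f_\theta\mid T=T_i)=\bar\ell_{n,0}(\theta)+n\,s^TH_n(\theta),
$$
where $H_n(\theta)=n^{-1}\sum_i\mathrm E_F(v\log f_\theta\mid T=T_i)$. By (A1) and the uniform law, $H_n\to H$ in $C^2(\Theta)$ almost surely. By (4.2) we can fix $C_0$ so that $g$ and $H_n$ satisfy the assumptions of Lemma 6 on events $\Omega_n$ with probability tending to one. These events are determined by the $T_i$.

Define
$$
Q_s(d\theta)\propto e^{r_n\bar\ell_{n,s}(\theta)}A_n(d\theta)=e^{k_ns^TH_n(\theta)}\,e^{r_n\bar\ell_{n,0}(\theta)}A_n(d\theta).
$$
Given the $T_i$, this is the family of Lemma 6 with $k=k_n$, and $s$ is still uniformly distributed.

*Step 2: contiguity.* We claim that, for non-random measurable sets $\mathcal E_n\subseteq\Theta^2$,
$$
\mathrm E[1_{\Omega_n}Q_s^2(\mathcal E_n)]\to0\quad\Longrightarrow\quad\mathrm E\,\Pi_n^2(\mathcal E_n)\to0. \tag{S4.3}
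$$
We have $\Pi_n\propto e^{W_n}Q_s$, where $W_n=r_n(\log L_n-\bar\ell_{n,s})$ and
$$
\nabla W_n(\theta)=r_n\sum_{i=1}^n\{u_\theta(Y_i)-\mathrm E_{F^s}(u_\theta\mid T=T_i)\}.
$$
For fixed $s$ the summands are i.i.d. and centred. They are Lipschitz in $\theta$, with a square integrable envelope and Lipschitz constant. Such classes, indexed by a bounded Euclidean set, are Donsker (van der Vaart, 1998, Example 19.7). Hence $\sup_\theta|\nabla W_n|=O_{\rm pr}(r_n\sqrt n)$ for each $s$, and by dominated convergence also when $s$ is random. As $r_n$ is bounded, this is $O_{\rm pr}(\sqrt{k_n})$.

On the event $\sup_\theta|\nabla W_n|\le b\sqrt{k_n}$, Jensen's inequality gives
$$
\frac{d\Pi_n}{dQ_s}(\theta)=\Big\{\int e^{W_n(\theta')-W_n(\theta)}Q_s(d\theta')\Big\}^{-1}\le\int e^{b\sqrt{k_n}|\theta-\theta'|}Q_s(d\theta').
$$
The second moment of this density under $Q_s$ is then at most
$$
X_n=Q_s^2\exp\{2b\sqrt{k_n}\,|\theta-\theta'|\}.
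$$
By the Cauchy–Schwarz inequality on $\Theta^2$, we get $\Pi_n^2(\mathcal E_n)\le X_n\{Q_s^2(\mathcal E_n)\}^{1/2}$ on that event.

We have $X_n\ge1$, and (S4.2) gives $\mathrm E[1_{\Omega_n}\log X_n]\le\log2+4Cb^2$. So $X_n=O_{\rm pr}(1)$ for each $b$. Letting first $n$ and then $b$ tend to infinity proves (S4.3).

*Step 3: the two bounds.* Let $b_n\to\infty$ be arbitrary. For (i), use (S4.1) with $\sigma=\mathrm{sign}(g-g_0)$. The product $(\sigma-\sigma')(g-g')$ is non-negative, and it is at least $|g-g'|$ when $g\le g_0\le g'$. By Markov's inequality, the set
$$
\mathcal E_n=\{g\le g_0\le g',\ |g-g'|>b_n/k_n\}
$$
satisfies $\mathrm E[1_{\Omega_n}Q_s^2(\mathcal E_n)]\le C/b_n$. By (S4.3) its probability under the law in the theorem tends to zero. Since $b_n$ was arbitrary, (i) follows.

For (ii), let $\sigma$ be $g-g_0$ clipped to $[-b_n\varepsilon_n,b_n\varepsilon_n]$. The product is again non-negative, and it equals $(g-g')^2$ when neither value is clipped. Let $\mathcal E_n$ be the set where neither is clipped and $|g-g'|>b_n\sqrt{\varepsilon_n/k_n}$. Again $\mathrm E[1_{\Omega_n}Q_s^2(\mathcal E_n)]\le C/b_n$, so (S4.3) applies. By hypothesis, the probability that either posterior draw is clipped tends to zero. This proves (ii). ∎

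*Proof of Theorem 4.* Multiplying $F$ by a positive $\varrho_t$ leaves the conditional law given $T$ unchanged, and changes $H$ by $O(t)$ in $C^1(\Theta)$. Choose $t_0$ so small that on $[0,t_0]$ we have $\varrho_t\ge1/2$, the perturbation $v$ is identifying for $\varrho_tF$, and the lower bound on the increments of $g_0$ holds. This choice does not involve $\Pi_n$.

Fix $\varepsilon>0$, and let $l_n$ be the left endpoint of $\mathcal C_n$. If $\mathcal C_n$ contains $g_0(t)$ and is longer than $\varepsilon/\sqrt n$, then
$$
\Pi_n^2\{g\le g_0(t)\le g',\ g'-g>\varepsilon/\sqrt n\}\ge\gamma^2.
$$
Apply Theorem 3(i) to $\varrho_tF$. Since $k_n/\sqrt n\to\infty$, the probability of covering with such an interval, averaged over $s$, tends to zero for each $t$. By dominated convergence, so does its integral over $t$.

If a shorter interval covers, then the event $\mathcal A_t=\{|l_n-g_0(t)|\le\varepsilon/\sqrt n\}$ occurs. We bound its average probability by the shift argument familiar from the theory of superefficiency. Fix $s$, write $\Pr_t$ for the law of the sample under $F^{t,s}$, and put $\mathcal A_t=\emptyset$ for $t<0$.

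The squared Hellinger distance between $F^{t,s}$ and $F^{t',s}$ is $F(\sqrt{\varrho_t}-\sqrt{\varrho_{t'}})^2\le C|t-t'|^2$. Hence $\Pr_t$ and $\Pr_{t'}$ are within $C\sqrt n\,|t-t'|$ in total variation. Put $\delta=\sqrt{\varepsilon/n}$. Comparing $\Pr_t$ with $\Pr_{t+h}$ and averaging over $h\in[0,\delta]$ gives
$$
\int_0^{t_0}\Pr\nolimits_t(\mathcal A_t)\,dt\le\delta+C\sqrt\varepsilon+\int_0^{t_0}\frac1\delta\int_0^\delta\Pr\nolimits_t(\mathcal A_{t-h})\,dh\,dt.
$$
For fixed data and fixed $t$, the set of $h$ for which $\mathcal A_{t-h}$ occurs has diameter at most $2\varepsilon/(c_1\sqrt n)$. The last term is therefore at most $2t_0\sqrt\varepsilon/c_1$.

The constants do not depend on $s$. The integrated coverage thus has upper limit at most $C\sqrt\varepsilon$, and $\varepsilon$ was arbitrary. The final assertion of the theorem follows from Fatou's lemma. ∎
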